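# Which convergence curves are possible for the Difference-of-Convex algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sequences of objective values the Difference-of-Convex algorithm (DCA) can produce while its iterates and subgradients stay bounded. Both terms may be nonsmooth, and one may be hypoconvex. Let $\delta_k$ be the decrease at step $k$. In dimension three or more, every summable sequence $(\delta_k)$ occurs. On the line, a sequence occurs if and only if $\sum\sqrt{\delta_k}<\infty$. In the plane, it occurs if and only if $\sum\sqrt{\delta_k}\,\varphi_k$ converges almost everywhere for every orthonormal sequence $(\varphi_k)$. We also find, up to absolute constants, the size of the smallest run with given decreases.

We then deduce the worst-case rates of bounded runs towards critical points, in the smooth and nonsmooth cases. After $N$ iterations they have order $1/N^2$ on the line, $1/(N\log^2N)$ in the plane and $1/N$ in every higher dimension.

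## I. Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f_1(x)-f_2(x),\tag{DC}$$
in which $F$ is bounded below and the two terms are convex, except that one of them may be only hypoconvex (weakly convex). At each step, DCA linearizes $f_2$ and minimizes the resulting model.

Abbaszadehpeivasti, de Klerk and Zamani [2] used performance estimation to obtain $\mathcal O(1/N)$ rates for DCA. Rotaru, Patrinos and Glineur [1], [3] extended these to a hypoconvex term. Following [1], we speak of case (S) if at least one term is smooth, and of case (NS) otherwise. Gratton and Toint [4] showed that the rate on a fixed smooth instance is $o(1/N)$ and that the exponent cannot be improved.

The examples behind these tightness results travel far. In [2, Example 3.1] the iterates move one unit along a line at every step, and in [4, Theorem 2.2] they escape to infinity. The classical convergence theory of DCA [5], however, assumes that iterates and subgradients are bounded. We therefore ask which convergence curves remain possible under that assumption. For GMRES, a question of this type was answered in [6].

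Our results are the following.

- Theorem 3.1 determines, for every sequence of decreases and every dimension, the size of the smallest run that produces it.
- Theorem 3.2 shows that the possible curves in the plane correspond exactly to the coefficient sequences for which all orthogonal series converge.
- Theorem 5.1 gives the exact order of the worst-case rate of bounded runs. It covers cases (S) and (NS), for all admissible curvatures that allow $F$ to be nonconvex and nonconcave.

The difference between the plane and space is known qualitatively from Morse–Sard theory, through Whitney's example [7] and the work in [8], [9]. A Whitney-type construction was applied to the subgradient method in [10]. Recent lower bounds in fixed dimension [11] concern the query complexity of arbitrary algorithms, which is a different question.

Two of our tools come from other fields. The recursion (4) below, and the idea of matching it by recursively cutting boxes, come from embeddings of ultrametrics [12], [13]. Here we must in addition draw a connected path with prescribed edge lengths. Our planar functional is a dyadic form of the one that Bednorz [15] uses for orthogonal series.

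## II. Theoretical background

**Definition 2.1.** A proper lower semicontinuous function $f$ is in $\mathcal F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and, when $L<\infty$, so is $\frac L2\|\cdot\|^2-f$. We write $g\in\partial f(x)$ if
$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2\quad\text{for all }y.\tag{1}$$

**Assumption 2.1.** The objective $F$ is bounded below, and $f_i\in\mathcal F_{\mu_i,L_i}$ with $L_i\in(0,\infty]$ and $\mu_i<L_i$. Moreover, $\mu_1+\mu_2>0$ or $\mu_1=\mu_2=0$.

This is the setting of [1], and it holds throughout. Put
$$\kappa:=\max\Big\{0,\frac{-\mu_1\mu_2}{\mu_1+\mu_2}\Big\},$$
with $\kappa:=0$ if $\mu_1=\mu_2=0$.

**DCA iteration.**

1. Choose $g_2^k\in\partial f_2(x^k)$.
2. Choose a minimizer $x^{k+1}$ of $f_1-\langle g_2^k,\cdot\rangle$, and set $g_1^{k+1}:=g_2^k\in\partial f_1(x^{k+1})$.

A *run* is an infinite sequence of such iterations. We assume that some $g_1^0\in\partial f_1(x^0)$ is given, which at worst discards the first iterate. The decreases $\delta_k:=F(x^k)-F(x^{k+1})$ are nonnegative [1, Proposition 2.1].

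**Definition 2.2.** Let $R$ be the diameter of $\{x^k\}$ and $\Gamma$ the diameter of $\{g_1^k\}$, a set that also contains every $g_2^k$. The run is *bounded* if both are finite. Its *size* is then
$$\rho:=\sqrt{R(2\Gamma+\kappa R)}.$$

In case (S), or if $f_2$ is finite everywhere, bounded iterates already make the run bounded. The next statement compares any two iterates of a run.

**Proposition 2.1 (Separation).** For every bounded run there are points $p^k\in\mathbb R^d$, forming a set of diameter at most $\rho$, such that
$$|F(x^i)-F(x^j)|\le\|p^i-p^j\|^2\quad\text{for all }i,j.$$

*Proof.* Let $i<j$ and $v:=x^i-x^j$. Apply (1) to $f_1$ with $(x,y)=(x^i,x^j)$ and to $f_2$ with $(x,y)=(x^j,x^i)$. Since $\mu_1+\mu_2\ge0$, the sum gives
$$F(x^i)-F(x^j)\le\langle g_1^i-g_2^j,v\rangle.\tag{2}$$
We claim that also
$$0\le\langle g_2^i-g_1^j,v\rangle+\kappa\|v\|^2.\tag{3}$$
This is clear for $j=i+1$. For $j\ge i+2$, add four instances of (1):

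- for $f_2$ at $(x^i,x^{i+1})$ and for $f_1$ at $(x^{i+1},x^j)$, both with the subgradient $g_2^i$;
- for $f_1$ at $(x^j,x^{j-1})$ and for $f_2$ at $(x^{j-1},x^i)$, both with the subgradient $g_1^j$.

In each pair, bound the quadratic terms using $\mu_1\|a\|^2+\mu_2\|b\|^2\ge-\kappa\|a+b\|^2$. This shows that the right side of (3) is at least $F(x^{i+1})-F(x^{j-1})\ge0$.

Let $z^k:=g_1^k+g_2^k+\kappa x^k$. Adding (2) and (3) gives
$$F(x^i)-F(x^j)\le\langle z^i-z^j,x^i-x^j\rangle.$$
If $\rho=0$, the right side vanishes and we are done. Otherwise use Minty's change of variables [17], $p^k:=\frac12(\lambda x^k+z^k/\lambda)$ with $\lambda=\rho/R$. The inner product is at most $\|p^i-p^j\|^2$, and this is at most $\rho^2$. ∎

We will use the following results on orthogonal series.

**Theorem 2.1.** Let $\delta_k>0$ and $\Delta:=\sum_k\delta_k<\infty$. Say that $(\delta_k)$ has property (O) if $\sum_k\sqrt{\delta_k}\,\varphi_k$ converges almost everywhere for every orthonormal sequence $(\varphi_k)$ on a probability space.

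(a) (Paszkiewicz [14], Bednorz [15].) Property (O) holds if and only if some probability measure $m$ on $\mathcal L:=\{\sum_{i\ge k}\delta_i:k\ge0\}$ satisfies
$$\sup_{t\in\mathcal L}\int_0^{\sqrt\Delta}m\big([t-u^2,t+u^2]\big)^{-1/2}\,du<\infty.$$

(b) (Rademacher–Menshov, see [16].) Property (O) holds if $\sum_k\delta_k\log^2(k+2)<\infty$.

Part (a) is usually stated for the set of partial sums, which is a reflection of $\mathcal L$.

**Notation.** The two criticality measures of [1] are $\frac12\|G^k\|^2$, where $G^k:=g_1^k-g_2^k$, and
$$T(x^k):=f_1(x^k)-f_1(x^{k+1})-\langle g_2^k,x^k-x^{k+1}\rangle.$$
We write $F^*:=\inf F$ and use $|\cdot|$ for the length or area of a set. The letter $C$ denotes absolute constants.

## III. Convergence curves of bounded runs

Let $\delta_k\ge0$ with $0<\Delta:=\sum_k\delta_k<\infty$. Put $t_k:=\sum_{i\ge k}\delta_i$, and let $\mathcal L$ be the set of positive $t_k$, which we call *levels*.

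The *dyadic intervals* of generation $n\ge0$ are the $2^n$ intervals $J=(\cdot,\cdot]$ of length $2^{-n}\Delta$ that partition $(0,\Delta]$. Define
$$W_1:=\sum_k\sqrt{\delta_k},\qquad W_2:=\sup_\nu\sum_J\sqrt{|J|\,\nu(J)},\qquad W_d:=\sqrt\Delta\quad(d\ge3).$$
Here $J$ ranges over all dyadic intervals and $\nu$ over the probability measures on $\mathcal L$.

**Theorem 3.1 (Size needed by a convergence curve).**

(i) The decreases of every bounded run in $\mathbb R^d$ are summable. Unless they all vanish, they satisfy $W_d\le C\rho$.

(ii) Conversely, let $(\delta_k)$ satisfy $W_d<\infty$. There exist a convex Lipschitz function $f_2$ on $\mathbb R^d$ and a run for $F=\frac12\|\cdot\|^2-f_2$ of size $\rho\le CW_d$ such that, for all $k$,
$$F(x^k)-F^*=t_k,\qquad T(x^k)=\tfrac12\|G^k\|^2=\delta_k.$$

Thus, in $\mathbb R^3$, any sequence decreasing to zero is the sequence of optimality gaps of a bounded run. In the plane the condition has a classical meaning.

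**Theorem 3.2 (The plane).** A positive summable sequence is the sequence of decreases of a bounded run in $\mathbb R^2$ if and only if it has property (O).

**Corollary 3.1.** Let $\delta_0^*\ge\delta_1^*\ge\cdots$ be the decreasing rearrangement of $(\delta_k)$. Then
$$\sum_k\delta_k^*\log_2^2(k+2)\le2W_2^2.$$
In particular, a positive nonincreasing sequence occurs in a bounded planar run if and only if $\sum_k\delta_k\log^2(k+2)<\infty$.

The proofs are given in Section IV. Table I summarizes these results and the rates of Section V.

**Table I.** Bounded runs of DCA.

| Dimension | Possible decreases | If nonincreasing | Worst-case rate |
|---|---|---|---|
| $d=1$ | $\sum\sqrt{\delta_k}<\infty$ | $\sum\sqrt{\delta_k}<\infty$ | $\rho^2/N^2$ |
| $d=2$ | property (O) | $\sum\delta_k\log^2(k+2)<\infty$ | $\rho^2/(N\log^2N)$ |
| $d\ge3$ | $\sum\delta_k<\infty$ | $\sum\delta_k<\infty$ | $\rho^2/N$ |

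For example, decreases $1/(k\log^ak)$ never occur in a bounded run on the line. They occur in the plane exactly when $a>3$, and in space exactly when $a>1$.

**Remark 3.1 (The limit line).** The term $\kappa R^2$ in $\rho^2$ is needed. For small $\eta>0$, take $f_1=x^2/2$, $f_2=-(1-\eta)x^2/2$ and $x^0=1$. Then $R,\Gamma\le2$, while $W_1^2=(2-\eta)^2/(2\eta)$ has the order of $\kappa=(1-\eta)/\eta$. So no bound in terms of $R$ and $\Gamma$ alone holds up to the line $\mu_1+\mu_2=0$.

**Remark 3.2 (Low rank).** Suppose that $\mu_1,\mu_2\ge0$ and $f_2(x)=h(Ax)$. For $k\ge1$, the vectors $z^k$ in Proposition 2.1 lie in the range of $A^\top$, so $x^k$ can be replaced there by its projection on that range. After discarding the first step, Theorem 3.1(i) therefore holds with $\operatorname{rank}A$ in place of $d$.

## IV. Proofs

### A. A recursion and a folding lemma

Write $r_J:=|J|^{1/2}$, and call a dyadic interval *active* if it meets $\mathcal L$. For $d\in\{2,3\}$ and active $J$, let
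$$V_d(J):=\sup_\nu\sum_{I\subseteq J}r_I\,\nu(I)^{1-1/d},$$
where $I$ is dyadic and $\nu$ is a probability measure on $\mathcal L\cap J$. Put $V_d(J):=0$ for inactive $J$.

Let $J'$ and $J''$ be the upper and lower halves of an active $J$. Optimizing the division of $\nu$ between them with Hölder's inequality gives
$$V_d(J)=r_J+\big(V_d(J')^d+V_d(J'')^d\big)^{1/d}.\tag{4}$$
For $J=(0,\Delta]$ we have $V_2(J)=W_2$. Hölder's inequality in each generation also gives
$$V_3((0,\Delta])\le\sqrt\Delta\sum_n2^{-n/2}2^{n/3}\le10W_3.$$

Call a path $y^0,y^1,\dots$ *spread* if
$$\|y^j-y^i\|^2\ge\sum_{k=i}^{j-1}\|y^{k+1}-y^k\|^2\quad\text{for all }i<j.\tag{5}$$
Call a finite path *boxed* if every vertex is, coordinatewise, at least the first vertex and at most the last. Its *displacement* is the last vertex minus the first.

Delete the zero terms of $(\delta_k)$. A *string in $J$* is a finite set of consecutive steps $k$ with $(t_{k+1},t_k]\subseteq J$. Its *length* is $\sum\sqrt{\delta_k}$. To *draw* it is to give a path whose edge lengths are the $\sqrt{\delta_k}$, in order.

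**Lemma 4.1 (Folding).** Let $d\in\{2,3\}$, and let $b\in[0,\infty)^d$ satisfy $\prod_ib_i\ge(21V_d(J))^d$. Every string in $J$ can be drawn as a boxed spread path whose displacement has $i$-th coordinate at most $b_i+7r_J$, for each $i$.

*Proof.* We use induction on the number of steps, the empty string being trivial. Write $r=r_J$ and $V=V_d(J)$. The squared edge lengths add up to at most $r^2$, so each edge has length at most $r$.

Assume that $b_1$ is the largest entry of $b$, so that $b_1\ge21V\ge21r$. Put
$$w_i:=b_i+5r\quad(i\ge2),\qquad\Lambda:=\sum_{i\ge2}w_i+13r.$$

*Short strings.* Suppose that the length is less than $\Lambda$. For $i=2,\dots,d$ in turn, move along the coordinate direction $e_i$ until the distance $w_i$ is reached or the string ends. Draw what remains, which is shorter than $13r$, along $e_1$. The edges have pairwise nonnegative inner products, so the path is spread. It is also boxed and fits the bounds.

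*Cutting a long string.* Otherwise, pick a step such that all earlier steps lie in $J'$ and all later ones lie in $J''$. Add neighbouring steps to it until we have a middle string with length in $[\Lambda,\Lambda+r)$. What precedes it is a string in $J'$, and what follows it is a string in $J''$. Either may be empty.

By (4),
$$(b_1-21r)\prod_{i\ge2}b_i\ge(21V)^d\Big(1-\frac rV\Big)\ge(21V_d(J'))^d+(21V_d(J''))^d.$$
We can thus split $b_1-21r$ into two parts and apply the induction hypothesis to the two outer strings, keeping $b_2,\dots,b_d$. Since $7/\sqrt2<5$, we obtain paths $P'$ and $P''$ whose displacements $v'$ and $v''$ satisfy
$$v_1'+v_1''\le b_1-11r,\qquad v_i',v_i''\in[0,w_i]\quad(i\ge2).$$

*Drawing the middle string.* Fix $i\ge2$, and let $\alpha=v_i'$ and $\beta=w_i-v_i''$. The function $\zeta\mapsto|\alpha-\zeta|+|\zeta-\beta|$ is at most $w_i$ at $\alpha$, and its values at $0$ and $w_i$ add up to $2w_i$. It therefore equals $w_i$ at some $\zeta\in[0,w_i]$. Plan two straight *moves* along $\pm e_i$, from $\alpha$ to $\zeta$ and from $\zeta$ to $\beta$.

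This gives at most four moves, of total planned length $\sum_{i\ge2}w_i$. We draw, in order,
$$P',\ \text{link},\ \text{move},\ \text{link},\ \dots,\ \text{move},\ \text{link},\ P'',$$
where a *link* is a straight piece in the direction $e_1$. Links and moves consume the steps of the middle string as follows.

- Each link except the last receives a length in $[r,2r)$.
- A move in a positive direction is rounded up to a whole number of steps. A move in a negative direction is rounded down. Each error is less than $r$.
- The last link receives all remaining steps.

At most $\sum w_i+12r$ is consumed before the last link, so that link also has length at least $r$. The links have total length at most $\Lambda+r-(\sum w_i-4r)=18r$.

*The path is boxed and fits.* Call $P'$, $P''$ and the moves *blocks*. In each block, the first coordinate is smallest at the first vertex and largest at the last. The same then holds for the whole path, whose first coordinate advances by at most $b_1-11r+18r=b_1+7r$.

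For $i\ge2$, the planned $i$-th coordinate starts at $0$, stays in $[0,w_i]$ and ends at $w_i$. By the rounding rule, the accumulated error is nonnegative, nondecreasing and less than $2r$. So the actual coordinate stays between $0$ and its final value, which is at most $w_i+2r=b_i+7r$.

*The path is spread.* If a whole link lies between two vertices, their first coordinates differ by at least $r$, and (5) holds. If the two vertices lie in one block, (5) holds by induction or because the block is straight.

In the remaining case, the path between them consists of part of a link, part of a block and part of the next link, some of which may be empty. A nonempty block part begins at the first vertex of its block or ends at the last, so its displacement has a nonnegative first coordinate. The three displacements thus have pairwise nonnegative inner products. Adding (5) for the three parts gives (5) for the whole. ∎

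### B. Proof of Theorem 3.1(ii)

We first find a spread path with edge lengths $\sqrt{\delta_k}$ and diameter at most $CW_d$. For $d=1$, go straight. For $d=2,3$, apply Lemma 4.1 to each finite initial string, with $J=(0,\Delta]$ and all $b_i=21V_d(J)$. Start these paths at the origin and pass to a limit by a diagonal argument. For $d>3$, use a three-dimensional subspace. Restore zero terms by repeating vertices.

Let $x^k$ be this path multiplied by $\sqrt2$. Define
$$F(x):=\inf_j\big\{t_j+\tfrac12\|x-x^j\|^2\big\},$$
so that
$$f_2(x):=\tfrac12\|x\|^2-F(x)=\sup_j\big\{\langle x^j,x\rangle-\tfrac12\|x^j\|^2-t_j\big\}$$
is convex and Lipschitz.

At $x=x^k$, the terms of the infimum with $j\le k$ are at least $t_k$ because $t_j\ge t_k$. Those with $j>k$ are at least $t_k$ by (5), with equality for $j=k+1$. Hence $F(x^k)=t_k$ and $x^{k+1}\in\partial f_2(x^k)$.

With $g_2^k=x^{k+1}$, DCA moves from $x^k$ to $x^{k+1}$. Both criticality measures equal $\frac12\|x^k-x^{k+1}\|^2=\delta_k$. Finally, $F^*=0$, $\Gamma=R$ and $\kappa=0$, so $\rho=\sqrt2R\le CW_d$. ∎

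### C. Proof of Theorem 3.1(i)

Proposition 2.1 gives $\Delta\le\rho^2$, which settles $d\ge3$. It also assigns to each value $t=t_k$ a point $p_t$, with
$$|s-t|\le\|p_s-p_t\|^2\le\rho^2.$$

**Case $d=1$.** Take the distinct values among $t_0,\dots,t_N$, and join two of them when their points are neighbours on the line. This is a spanning tree, and its weight is at most $\rho$ when an edge $\{s,t\}$ has weight $|s-t|^{1/2}$. The minimum spanning tree for these weights joins consecutive values. Hence $\sum_{k<N}\sqrt{\delta_k}\le\rho$.

**Case $d=2$.** By monotone convergence, we may replace $\mathcal L$ by a finite subset and keep only finitely many generations. Write $V$ for the resulting version of $V_2$. It satisfies (4), with $V=0$ beyond the last generation.

*Step 1: extending the levels to the plane.* Let
$$D(x):=\min_{t\in\mathcal L}\|x-p_t\|,\qquad\psi(x):=\min_{t\in\mathcal L}\{t+3\|x-p_t\|^2\}.$$
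Suppose that $s$ attains the first minimum and $t$ the second, and put $\ell=\|x-p_t\|$. Then
$$3(\ell^2-D^2)\le s-t\le(\ell+D)^2,$$
so $\ell\le2D$. It follows that $\psi(p_t)=t$ for every level $t$, and that $\|\nabla\psi\|\le12D$ almost everywhere.

For an active interval $I$, define
$$Q_I:=\max\{D^2,\operatorname{dist}(\psi,I)\},\qquad B_I:=\{x:Q_I(x)\le|I|\}.$$
If $t\in\mathcal L\cap I$, then $|\psi(x)-t|\le6\|x-p_t\|^2$. So $B_I$ contains the disc of radius $r_I/3$ around $p_t$, and $r_I\le2|B_I|^{1/2}$.

*Step 2: summing over scales.* We claim that, for active $J$,
$$\sum_{I\subseteq J\text{ active}}r_I|B_I|^{1/2}\le302\,|B_J|.\tag{6}$$
The term $I=J$ is at most $2|B_J|$. For $I\subsetneq J$, consider the compactly supported Lipschitz function $u=(2|I|-Q_I)_+$. It is at least $|I|$ on $B_I$, vanishes outside $B_J$, and satisfies $\|\nabla u\|\le12D$. The planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ gives
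$$r_I|B_I|^{1/2}\le12\int_{B_J}\frac{D}{r_I}\,\mathbf 1\{Q_I<2|I|\}\,dx.$$
Fix $x$. The indicator is nonzero for at most five intervals in each generation, and only in generations with $D(x)/r_I<\sqrt2$. Over those generations, the ratios $D(x)/r_I$ add up to at most $\sqrt2/(1-2^{-1/2})<5$. Summing over $I$ proves (6).

*Step 3: comparison with the recursion.* By (4),
$$V(I)^2\le V(I')^2+V(I'')^2+2r_IV(I).$$
Iterating gives $V(J)^2\le2\sum_{I\subseteq J}r_IV(I)$.

Let $K$ be the largest ratio $V(I)/|B_I|^{1/2}$ among the finitely many active intervals, and let $J$ attain it. By (6),
$$K^2|B_J|\le2K\sum_{I\subseteq J\text{ active}}r_I|B_I|^{1/2}\le604K|B_J|,$$
so $K\le604$. The set $B_{(0,\Delta]}$ lies in a disc of radius $\rho+\sqrt\Delta\le2\rho$. Hence $W_2\le C\rho$. ∎

### D. Proof of Theorem 3.2

By Theorem 3.1, it suffices to show that $W_2<\infty$ is equivalent to the condition in Theorem 2.1(a). The argument is of the kind used in [15]. All sums below are over active intervals.

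Suppose that $m$ satisfies that condition. Let $\hat m(J)$ be the $m$-measure of the union of $J$ and its neighbours in the same generation. Splitting the integral at the values $r_J$ gives a constant $M$ such that
$$\sum_{J\ni t}r_J\,\hat m(J)^{-1/2}\le M\quad\text{for all }t\in\mathcal L.$$
Let $S(\nu):=\sum_Jr_J\nu(J)^{1/2}$, summed over a fixed finite number of generations. By Cauchy–Schwarz,
$$S(\nu)^2\le\Big(\sum_J\frac{r_J\nu(J)}{\hat m(J)^{1/2}}\Big)\Big(\sum_Jr_J\hat m(J)^{1/2}\Big)\le M\cdot3S(m).$$
Taking $\nu=m$ gives $S(m)\le3M$. Then $S(\nu)\le3M$ for every $\nu$, and so $W_2\le3M$.

Conversely, suppose that $W_2<\infty$. Give $(0,\Delta]$ the weight $\pi=1$, and divide the weight of each interval between its halves in proportion to $V_2^2$. By (4), an active half $I$ of $J$ satisfies
$$\frac{V_2(I)}{\pi(I)^{1/2}}=\frac{V_2(J)}{\pi(J)^{1/2}}-\frac{r_J}{\pi(J)^{1/2}}.$$
Telescoping gives $\sum_{J\ni t}r_J\pi(J)^{-1/2}\le W_2$ for each level $t$.

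Each level is isolated, so $\pi(J)$ is eventually constant along the intervals containing it. Give the level that mass. The resulting measure agrees with $\pi$ on every dyadic interval that contains finitely many levels. The only other intervals are $(0,2^{-n}\Delta]$, and for each $n$ we add a mass $2^{-n/2}$ at one level in that interval. We obtain a finite measure $m$ with
$$\sum_{J\ni t}r_J\,m(J)^{-1/2}\le W_2+\sqrt\Delta\sum_n2^{-n/4}.$$
If $t\in J$ and $u\ge r_J$, then $[t-u^2,t+u^2]\supseteq J$. So $m$, once normalized, satisfies the condition in Theorem 2.1(a). ∎

### E. Proof of Corollary 3.1

Attach a step $k$ with $\delta_k>0$ to each dyadic $J\ni t_k$ with $|J|\ge\delta_k$. There are $h_k:=1+\lfloor\log_2(\Delta/\delta_k)\rfloor$ such intervals. The steps attached to a given $J$ satisfy $\sum\delta_k\le2|J|$.

Fix a finite set of such steps. Put $H:=\sum\delta_kh_k^2$ and $\nu(\{t_k\}):=\delta_kh_k^2/H$. By Cauchy–Schwarz,
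$$H=\sum_J\ \sum_{k\text{ attached to }J}\delta_kh_k\le\sum_J\sqrt{2|J|\,H\nu(J)}\le\sqrt{2H}\,W_2.$$
Thus $H\le2W_2^2$. Since $\delta_k^*\le\Delta/(k+1)$, the corresponding $h$ is at least $\log_2(k+2)$, which proves the inequality. The last assertion follows from Theorems 3.1, 3.2 and 2.1(b). ∎

## V. Rates for the cases (S) and (NS)

The instance in Theorem 3.1(ii) has a nonsmooth $f_2$. We now fix the curvature parameters and turn to the rates studied in [1].

Let $E_k:=\frac12\|G^k\|^2$ in case (S) and $E_k:=T(x^k)$ in case (NS). The one-step bounds [1, Theorems 3.1 and 5.1] give a constant $c_0>0$, depending only on the parameters, such that
$$\delta_k\ge c_0\min\{E_k,E_{k+1}\}.\tag{7}$$

**Theorem 5.1 (Rates of bounded runs).** Fix parameters satisfying Assumption 2.1, with $L_1>\mu_2$ and $L_2>\mu_1$.

(i) Let $(\varepsilon_k)$ be positive and nonincreasing. Some bounded run in $\mathbb R^d$ has $E_k\ge\varepsilon_k$ for all $k$ if and only if $(\varepsilon_k)$ satisfies the condition in the third column of Table I.

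(ii) For $N\ge2$, the supremum of $\rho^{-2}\min_{0\le k\le N}E_k$ over bounded runs in $\mathbb R^d$ with $\rho>0$ has order
$$\frac1{N^2}\quad(d=1),\qquad\frac1{N\log^2N}\quad(d=2),\qquad\frac1N\quad(d\ge3).$$
The implied constants depend only on the parameters.

For the lower bounds we use Whitney's extension theorem in its $C^{1,1}$ form (see [18]). Suppose that numbers $\Phi_x$ and vectors $q_x$ are given on a subset of $\mathbb R^d$, and that all pairs of its points satisfy
$$\|q_x-q_y\|\le M\|x-y\|,\qquad|\Phi_x-\Phi_y-\langle q_y,x-y\rangle|\le M\|x-y\|^2.\tag{8}$$
Then these data are the values and gradients of a function on $\mathbb R^d$ whose gradient is $CM$-Lipschitz.

**Lemma 5.1 (Smoothing).** Let $(y^k)$ be a bounded spread path with edge lengths $a_k>0$, where $a_k/2\le a_{k+1}\le a_k$. For parameters as in Theorem 5.1, there is a run with $E_k\ge c_1a_k^2$ for all $k$ and $\rho\le c_2\operatorname{diam}\{y^k\}$. The constants $c_1,c_2>0$ depend only on the parameters.

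*Proof.* Let $y(t)$ be the piecewise linear path with $y(k)=y^k$, and let $a(t):=a_{\lfloor t\rfloor}$. For $i<j$ and $u,v\in[0,1]$,
$$\|y(j+v)-y(i+1-u)\|^2\ge u^2a_i^2+\sum_{i<k<j}a_k^2+v^2a_j^2.$$
Indeed, the difference of the two sides is affine in $u$ and in $v$ separately, and it is nonnegative for $u,v\in\{0,1\}$ by (5). Treating points on the same edge, on adjacent edges and on other edges in turn, we deduce
$$a(s)^2+\int_s^ta^2\le100\,\|y(t)-y(s)\|^2\quad\text{if }t-s\ge\tfrac12.\tag{9}$$

Round the corners by setting $\gamma(t):=40\int_t^{t+1/40}y$. Then $\|\gamma(t)-y(t)\|\le a(t)/40$, and $\gamma'$ is $80a(s)$-Lipschitz on $[s,\infty)$. By (9),
$$a(s)^2+\int_s^ta^2\le400\,\|\gamma(t)-\gamma(s)\|^2\quad\text{if }t-s\ge\tfrac12.\tag{10}$$

For $0<t-s\le\frac12$, the difference quotient of $\gamma$ is a convex combination of two consecutive edges. Their lengths lie in $[a(s)/2,a(s)]$, and their inner product is nonnegative by (5). Therefore
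$$\tfrac13(t-s)a(s)\le\|\gamma(t)-\gamma(s)\|\le(t-s)a(s).\tag{11}$$

For $h\in(0,\frac12]$, define
$$x^k:=\gamma(kh),\qquad q^k:=x^k-x^{k+1},\qquad\Phi_k:=\sum_{l\ge k}\|q^l\|^2.$$
The series converges by (11), since (5) gives $\sum a_k^2<\infty$. We verify (8) with $M=2000h$. Let $i<j$, $s=ih$, $t=jh$ and $X=\|x^i-x^j\|$.

*Case $t-s\le\frac12$.* For $l,n\in\{i,\dots,j\}$, we have
$$\|q^l-q^n\|\le80h(t-s)a(s)\le240hX.$$
Also $\sum_{l=i}^{j-1}\|q^l\|\le(t-s)a(s)\le3X$. Hence
$$|\Phi_i-\Phi_j-\langle q^n,x^i-x^j\rangle|=\Big|\sum_{l=i}^{j-1}\langle q^l-q^n,q^l\rangle\Big|\le720hX^2.$$

*Case $t-s>\frac12$.* By (10) and (11), both $\|q^i\|$ and $\|q^j\|$ are at most $ha(s)\le20hX$. Moreover,
$$0\le\Phi_i-\Phi_j\le4h\int_s^ta^2\le1600hX^2.$$

So (8) holds in both cases. It still holds if we also prescribe zero value and zero gradient outside a sufficiently large ball. We obtain a compactly supported function $\Phi$ with $Ch$-Lipschitz gradient and $\nabla\Phi(x^k)=x^k-x^{k+1}$.

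By the hypotheses on the parameters, we can choose $c$ with
$$\max\{0,\mu_1,\mu_2\}<c<\min\{L_1,L_2\}.$$
Put $f_1:=\frac c2\|\cdot\|^2$ and $f_2:=f_1-c\Phi$. For small enough $h$, depending only on the parameters, $f_i\in\mathcal F_{\mu_i,L_i}$. The objective $F=c\Phi$ is bounded, and DCA is the map $x\mapsto x-\nabla\Phi(x)$, so it generates $(x^k)$.

The criterion $E_k$ equals $\frac{c^2}2\|q^k\|^2$ or $\frac c2\|q^k\|^2$, and $\|q^k\|\ge ha_k/3$ by (11). Finally, $\Gamma=cR$ and $R\le\operatorname{diam}\{y^k\}$. ∎

*Proof of Theorem 5.1.* If $E_k\ge\varepsilon_k$ for a nonincreasing sequence $(\varepsilon_k)$, then (7) gives $\delta_k^*\ge c_0\varepsilon_{k+1}$. Theorem 3.1(i) and Corollary 3.1 now prove necessity in (i). They also give the upper bounds in (ii), on taking $\varepsilon_k=\min_{j\le N}E_j$ for $k\le N$ and $\varepsilon_k=0$ afterwards.

For sufficiency in (i), let $a_k:=\max_{j\le k}2^{j-k}\sqrt{\varepsilon_j}$. Then $a_k/2\le a_{k+1}\le a_k$, and $(a_k^2)$ satisfies the same summability condition as $(\varepsilon_k)$. So $W_d$ is finite for $(a_k^2)$, where for $d=2$ we use Corollary 3.1 and Theorem 3.1(i).

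Section IV-B provides a bounded spread path with these edge lengths, and Lemma 5.1 turns it into a run. Replacing $f_i$ by $\lambda^2f_i(\cdot/\lambda)$ preserves the curvatures and multiplies $E_k$ by $\lambda^2$, which removes the factor $c_1$.

For the lower bounds in (ii), take $a_k=1$ for $k\le N$ and $a_k=2^{N-k}$ afterwards. For the sequence $(a_k^2)$, both $W_1$ and $\Delta$ are $\mathcal O(N)$. Generation $n$ has at most $\min\{2^n,N+n+1\}$ active intervals. By Cauchy–Schwarz,
$$W_2\le\sqrt\Delta\sum_n\min\{1,(N+n+1)2^{-n}\}^{1/2}=\mathcal O(\sqrt N\log N).$$
Section IV-B and Lemma 5.1 give a run with $\rho=\mathcal O(W_d)$ and $E_k\ge c_1$ for all $k\le N$. ∎

**Remark 5.1 (Exact worst cases).** For convex terms, [1], [2] prove
$$\min_{k<N}T(x^k)\le\frac{F(x^0)-F^*}{N}.$$
Theorem 3.1(ii), applied to $N$ equal decreases, attains this bound exactly. Since $T(x^k)\le\delta_k$, every run that attains it has those decreases. When $F(x^0)-F^*=1$, the smallest such run therefore has size of order $\sqrt N$ on the line, $\log N$ in the plane and $1$ in space.

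**Remark 5.2 (Gradient descent).** Gradient descent with step $\tau\in(0,2/L)$ on a function with $L$-Lipschitz gradient is DCA with $f_1=\|\cdot\|^2/(2\tau)$ and $\mu_1+\mu_2=2/\tau-L>0$. The instances of Lemma 5.1 have this form, with $c=1/\tau$ and $h$ small. So Theorem 5.1 also holds for gradient descent, with $E_k=\frac12\|\nabla F(x^k)\|^2$.

## VI. Conclusion

We characterized the convergence curves of bounded DCA runs, allowing nonsmooth terms and one hypoconvex term. From dimension three onward, boundedness excludes no curve, and the $\mathcal O(1/N)$ rates keep their order. In the plane, the possible curves are those of almost everywhere convergent orthogonal series, and the rates gain the Rademacher–Menshov factor $\log^2N$. For convex terms, the same gain holds in any dimension when $f_2$ has rank two.

Our constants are not optimized, and the leading constant of the planar rate remains to be found. When both terms are smooth, Theorem 5.1 describes the possible monotone lower bounds on the criticality measure. Describing the possible sequences of decreases themselves in that case is left open.

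## References

[1] T. Rotaru, P. Patrinos, F. Glineur, "Improved convergence rates for the Difference-of-Convex algorithm," arXiv:2403.16864, 2024.

[2] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani, "On the rate of convergence of the difference-of-convex algorithm (DCA)," *J. Optim. Theory Appl.* 202, 475–496, 2024.

[3] T. Rotaru, P. Patrinos, F. Glineur, "Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent," *PMLR* 258, 4114–4122, 2025.

[4] S. Gratton, Ph. L. Toint, "Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof," arXiv:2601.15970, 2026.

[5] T. Pham Dinh, H. A. Le Thi, "Convex analysis approach to DC programming: theory, algorithms and applications," *Acta Math. Vietnam.* 22, 289–355, 1997.

[6] A. Greenbaum, V. Pták, Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.* 17, 1996.

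[7] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.* 1, 1935.

[8] A. S. Besicovitch, I. J. Schoenberg, "On Jordan arcs and Lipschitz classes of functions defined on them," *Acta Math.* 106, 1961.

[9] D. Pavlica, L. Zajíček, "Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$," *Indiana Univ. Math. J.* 55, 2006.

[10] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.

[11] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689; "Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[12] M. Bădoiu, J. Chuzhoy, P. Indyk, A. Sidiropoulos, "Embedding ultrametrics into low-dimensional spaces," *Proc. Symposium on Computational Geometry*, 2006.

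[13] M. de Berg, K. Onak, A. Sidiropoulos, "Fat polygonal partitions with applications to visualization and embeddings," arXiv:1009.1866.

[14] A. Paszkiewicz, "A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures," *Invent. Math.* 180, 2010.

[15] W. Bednorz, "The complete characterization of a.s. convergence of orthogonal series," *Ann. Probab.* 41, 2013.

[16] B. S. Kashin, A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29, 1962.

[18] E. Le Gruyer, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space," *Geom. Funct. Anal.* 19, 2009.
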